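\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\SINR}{\mathsf{SINR}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\DSRs}{\mathsf{DSR_S}}
\newcommand{\pcov}{p_{\rm cov}}
\newcommand{\PCOV}{\mathcal{P}_{\rm cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Power-Law Caching Rule for Device-to-Device Networks, with an Explicit Noise-Dependent Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Poisson device-to-device (D2D) network in which each transmitter caches one file and one file is transmitted at a time. Malak, Al-Shalash and Andrews stated that the caching distribution maximizing the density of successful receptions (DSR) is approximately proportional to the request distribution raised to the power $1/(\alpha/2+1)$, where $\alpha>2$ is the path loss exponent. Their derivation for arbitrary noise rests on a numerically observed separability assumption and gives no error estimate. We prove the rule for their objective, with an explicit error bound valid for every noise power and every request distribution, and without that assumption. This objective has Rayleigh fading on the serving link and general fading on the interfering links. The proof uses one integration by parts, the first-order optimality condition, and the inequality $e^z\ge1+z$. The bound is small when the normalized noise is small. Some such dependence is necessary: if one file is strictly the most popular and the noise is large, it is optimal to cache only that file, so the rule is false if read as uniformly accurate in the noise. For Ricean or Nakagami fading on the serving link as well, we prove the rule with a relative error of the order of the noise power, all other parameters being fixed.
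\end{abstract}

\section{Introduction}
A D2D link can replace a cellular download only if a nearby device has stored the requested file. When devices fill their caches independently, the design variable is a probability mass function (pmf) over the file catalog. Storing popular files more often shortens the links for most requests, but lengthens them for the rest.

Malak, Al-Shalash and Andrews \cite{MAA} studied this tradeoff in a Poisson network with interference and noise. Their main result \cite[Theorem 1]{MAA} says that, for arbitrary noise, Rayleigh, Ricean or Nakagami fading, and any request pmf $p_r$ on $M$ files, the optimal caching pmf is approximately
\begin{equation}\label{q}
q_i=p_r(i)^{\frac{1}{\alpha/2+1}}\Big/\sum_{j=1}^M p_r(j)^{\frac{1}{\alpha/2+1}},\qquad i=1,\dots,M.
\end{equation}
The sense of the approximation is left open there. The goal of this paper is a short proof that also says how good the approximation is.

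\subsection{Related Work}
The rule (\ref{q}) and the optimization problem are due to \cite{MAA}, which gives two derivations. The first \cite[Lemma 5]{MAA} is for small noise and Zipf requests. It optimizes a truncated expansion of the DSR, without estimating the effect of the remainder on the optimizer. The second \cite[Appendix F]{MAA} is for arbitrary noise. It starts from the Lagrange conditions and moves a ratio of densities into the decoding threshold $T$, by a scaling identity that holds when the interference constant $\beta(T,\alpha)$ is kept fixed. It then factors the coverage probability using the observed near-linearity of $\beta(T,\alpha)^{\alpha/2}$ in $T$ \cite[Assumption 1]{MAA}, and differentiates the resulting functional equation in $T$. We know of no other proof of the arbitrary-noise statement.

Power laws for replication are older. They include the square-root rule of Cohen and Shenker \cite{CS} and the two-thirds rule of Gitzenis, Paschos and Tassiulas \cite{GPT}. Treating random caching as a separable concave program is also standard, and we take this starting point from B{\l}aszczyszyn and Giovanidis \cite{BG} and Chae and Choi \cite{CC}. For other coverage functions, \cite{CC} solves the optimality conditions exactly, in one case by a shifted square-root law. It is observed in \cite{BG} that storing only the most popular files is optimal when coverage regions do not overlap. Proposition \ref{limits}(a) below is an analogue of this observation.

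\subsection{Contributions}
{\bf A short proof for arbitrary noise.} For the objective of \cite{MAA}, Theorem \ref{main} bounds each optimal caching probability above and below in terms of (\ref{q}). The new step is to compare the optimality condition with the same condition with the noise factor deleted, which (\ref{q}) solves exactly. The whole proof is Appendix \ref{AppMain}. It needs no separability assumption, expansion in the noise, or variation of $T$. It also treats files that the optimum leaves uncached.

{\bf The meaning of the approximation.} Our bound holds at every noise level, but it is informative only when a normalized noise parameter $\eps$ is small. We do not prove that (\ref{q}) is accurate regardless of the noise, because that is false, even if Assumption 1 of \cite{MAA} holds exactly. Proposition \ref{limits} shows this. It also shows that our bound has the correct worst-case order as $\eps\to0$.

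{\bf Other fading laws and simultaneous transmissions.} In the objective of \cite{MAA}, Ricean and Nakagami fading enter through the interfering links. Proposition \ref{fading} allows them on the serving link too, with an asymptotic error estimate. For completeness, Sect. \ref{Simul} gives a brief proof of the other theorem of \cite{MAA}, a coverage formula under Rayleigh fading. Neither result is used in the proof of Theorem \ref{main}.

\section{System Model}\label{Model}
We use the model of \cite{MAA}. Users form a homogeneous Poisson point process (PPP) of density $\lambda$ in the plane. Each is independently a transmitter with probability $\gamma_1\in(0,1)$ and a receiver with probability $\gamma_2=1-\gamma_1$, and we write $\lambda_t=\lambda\gamma_1$. Transmitters independently store one of $M\ge2$ files, drawn from the caching pmf $p_c$. Receivers request file $i$ with probability $r_i=p_r(i)$. We take $r_i>0$, since a file that is never requested can be deleted from the catalog.

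A receiver is served by the nearest transmitter holding its file. Reception succeeds if the signal-to-interference-plus-noise ratio ($\SINR$) exceeds $T>0$. The path loss exponent is $\alpha>2$ and the noise power is $\sigma^2>0$. (Without noise, every caching pmf of full support is optimal, including $q$.)

In the sequential serving model, only the holders of one file are active at a time. Let the power gain of the serving link be exponential with mean $1/\mu$. Let the interfering gains be i.i.d. with finite mean, for example Rayleigh, Ricean or Nakagami. By \cite[Theorem 1]{ABG}, the coverage probability with active density $\lambda'$ is
\begin{equation}\label{pcov}
\pcov(T,\lambda',\alpha)=\pi\lambda'\int_0^\infty e^{-\pi\lambda'\beta u-\mu T\sigma^2u^{\alpha/2}}\dd u .
\end{equation}
Here $\beta=\beta(T,\alpha)\in(0,\infty)$ depends on the fading law, but not on $\lambda'$ or $\sigma^2$. We need nothing else about $\beta$.

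\begin{defi}{\bf DSR of the sequential model \cite{MAA}.}
For a caching pmf $p_c$,
\begin{equation}\label{dsr}
\DSRs(p_c)=\lambda\gamma_2\sum_{i=1}^M r_i\,\pcov(T,\lambda_tp_c(i),\alpha).
\end{equation}
A caching pmf is optimal if it maximizes (\ref{dsr}) with all other parameters fixed.
\end{defi}

Throughout, we write
\begin{equation}\label{params}
s=\frac{\alpha}{2}>1,\qquad \eps=\frac{\mu T\sigma^2}{(\pi\lambda_t\beta)^s},\qquad \kappa=\frac{\Gamma(2s+1)}{\Gamma(s+2)} .
\end{equation}
We call $\eps$ the normalized noise. For $\alpha=4$ we have $\kappa=4$.

\section{Optimizing the DSR of the Sequential Serving Model}\label{Seq}

\subsection{The Optimal Caching Distribution for Arbitrary Noise}

\begin{theo}\label{main}
For every $\alpha>2$, $\sigma^2>0$, $\beta>0$ and request pmf, the objective (\ref{dsr}) with coverage (\ref{pcov}) has a unique maximizer $p=(p_1,\dots,p_M)$. With $q$ as in (\ref{q}), it satisfies
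\begin{equation}\label{sandwich}
q_i-\Delta_i\ \le\ p_i\ \le\ (1+\Delta)\,q_i,\qquad i=1,\dots,M,
\end{equation}
where
\[
\Delta_i=\min\big\{\kappa\eps\,q_i^{1-s},\ (\kappa\eps)^{1/s}\big\},\qquad \Delta=\sum_{i=1}^M\Delta_i .
\]
\end{theo}
\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

For a fixed request pmf the error is thus $O(\eps)$. For fixed $M$ it is $O(\eps^{1/s})$ uniformly over request pmfs. If the requests are Zipf with exponent $\gamma_r$, then $q$ is Zipf with exponent $\gamma_r/(\alpha/2+1)$, so the theorem also gives precise forms of \cite[Lemmas 5 and 6]{MAA}. It holds for each $\gamma_1$, and hence also at an optimized value of $\gamma_1$.

The same inequalities control the total variation distance $\|p-q\|_{\rm TV}=\frac12\sum_i|p_i-q_i|$ and the DSR lost by using $q$.

\begin{cor}\label{value}
In the setting of Theorem \ref{main},
\[
\|p-q\|_{\rm TV}\le\min\big\{\Delta,\ (M-1)(\kappa\eps)^{1/s}\big\},\qquad
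\DSRs(q)\ge\frac{\DSRs(p)}{1+\Delta}.
\]
\end{cor}
\begin{proof}
See Appendix \ref{AppValue}.
\end{proof}

\subsection{Limits of the Approximation}

\begin{prop}\label{limits}
In the setting of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item[(a)] If $r_1>r_2\ge\dots\ge r_M$ and $\eps\ge2\,[\log(r_1/r_2)]^{-s}$, then $p=(1,0,\dots,0)$.
\item[(b)] Fix $M$ and $\alpha$. There are request pmfs, depending on $\eps$, for which
\[
\|p-q\|_{\rm TV}\sim(M-1)\Big(\frac{s\,\Gamma(s+1)}{\Gamma(1+1/s)}\Big)^{\frac1{s+1}}\eps^{1/s}\qquad\text{as }\eps\to0 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{AppLimits}.
\end{proof}

For example, take $\alpha=4$, Zipf requests with $\gamma_r=1$, and $\eps\ge5$. Part (a) gives $\|p-q\|_{\rm TV}=1-q_1\ge1-M^{-2/3}$, which is at least $0.99$ for $M=1000$. Assumption 1 of \cite{MAA} cannot exclude this example: at a given $T$ it only fixes the value of $\beta$, whereas (a) holds for every $\beta$.

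Part (b) shows that the uniform bound in Corollary \ref{value} has the correct order in both $M$ and $\eps$. For $\alpha=4$, it exceeds the asymptotic value in (b) by a factor of $\pi^{1/6}\approx1.21$.

\subsection{General Fading on the Serving Link}
If the serving link is not Rayleigh, (\ref{pcov}) no longer applies. In this subsection only, $\pcov$ in (\ref{dsr}) denotes the actual probability $\Prob[\SINR>T]$.

\begin{prop}\label{fading}
Suppose that the serving power gain has a continuous positive density on $(0,\infty)$. Suppose that the interfering gains are independent of it, i.i.d., positive and of finite mean. Fix all parameters except $\sigma^2$. Then every optimal caching pmf satisfies $p_i=q_i\,(1+O(\sigma^2))$ as $\sigma^2\to0$, for all $i$.
\end{prop}
\begin{proof}
See Appendix \ref{AppFading}.
\end{proof}

These hypotheses hold when all links have Rayleigh, Ricean or Nakagami fading.

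\section{Simultaneous Transmissions of Different Files}\label{Simul}
Now let all transmitters be active. The candidates of a receiver in state $j$ are the transmitters holding a file that it wants. They form an independent thinning of density $\lambda_j\in(0,\lambda_t]$. The nearest candidate serves the receiver, and every other transmitter interferes.

\begin{theo}[{\cite[Theorem 2]{MAA}}]\label{simul}
If all power gains are independent and exponential with mean $1/\mu$, the coverage probability is
\[
\PCOV(T,\lambda_j,\alpha)=\pi\lambda_j\int_0^\infty e^{-\pi\lambda_jv(1-\rho_2)-\pi\lambda_tv(\rho_1+\rho_2)-\mu T\sigma^2v^{s}}\dd v,
\]
where $\rho_1=T^{1/s}\int_{T^{-1/s}}^\infty\frac{\dd u}{1+u^s}$ and $\rho_2=T^{1/s}\int_0^{T^{-1/s}}\frac{\dd u}{1+u^s}$.
\end{theo}
\begin{proof}
See Appendix \ref{AppSimul}.
\end{proof}

The noise term printed in \cite{MAA} corresponds to $\mu=1$. Our proof only rearranges the standard Rayleigh computation \cite{ABG}, so that one void probability replaces the nearest-neighbor law and two Laplace transforms.

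\section{Numerical Example and Discussion}
Take Rayleigh fading, $\alpha=4$, $T=1$ and $\lambda_t=1$. Then $\beta=1+\pi/4$ \cite{ABG} and $\eps\approx0.0318/\SNR$, where $\SNR=1/(\mu\sigma^2)$. For $M=10$ and Zipf requests with $\gamma_r=1$, we have $\sum_iq_i^{-1}\approx105.5$, so $\Delta\le13.5/\SNR$.

{\bf High SNR.} At $30$ dB, the rule (\ref{q}) is within $0.014$ of the optimum in total variation, and it achieves more than $98.6\%$ of the optimal DSR. At $10$ dB our bound already says little.

{\bf Low SNR.} At $-22$ dB and below, Proposition \ref{limits}(a) applies. Every transmitter should then store file $1$, although $q_1\approx0.16$.

\section{Conclusions}
For the sequential model with a Rayleigh serving link, the rule of \cite{MAA} follows by comparing the optimality condition with its noise-free form. The comparison gives an explicit error for every noise level and request pmf, and the separability assumption is not needed. The error tends to zero with the normalized noise, while at large noise the rule can fail completely. For other fading laws on the serving link our estimate is asymptotic, and we have not obtained explicit constants.

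\appendix

\subsection{Proof of Theorem \ref{main}}\label{AppMain}
{\bf The optimality condition.} Substituting $v=\pi\lambda_t\beta u$ in (\ref{pcov}) gives $\pcov(T,\lambda_tx,\alpha)=f(x)/\beta$ for $x\ge0$, where, by integration by parts,
\begin{equation}\label{f}
f(x)=x\int_0^\infty e^{-xv-\eps v^s}\dd v=1-s\eps\int_0^\infty v^{s-1}e^{-xv-\eps v^s}\dd v .
\end{equation}
Hence $f'(x)=s\eps\,G(x)$, where $G(x)=\int_0^\infty v^se^{-xv-\eps v^s}\dd v$ is positive and strictly decreasing. So $\sum_ir_if(p_i)$ is strictly concave on the simplex. Its unique maximizer $p$ is characterized by the existence of $\eta>0$ such that
\begin{equation}\label{kkt}
r_iG(p_i)\le\eta\quad\text{for all }i,\quad\text{with equality if }p_i>0 .
\end{equation}

{\bf Comparison with the noise-free condition.} Define $y_i>0$ by
\[
\frac{\eta}{r_i}=\int_0^\infty v^se^{-y_iv}\dd v=\frac{\Gamma(s+1)}{y_i^{s+1}} .
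\]
Then $y_i=tq_i$ for some $t>0$ that does not depend on $i$. With $d_i=y_i-p_i$, condition (\ref{kkt}) reads
\begin{equation}\label{compare}
\int_0^\infty v^se^{-y_iv}\big(e^{d_iv-\eps v^s}-1\big)\dd v\le0,\quad\text{with equality if }p_i>0 .
\end{equation}
First, $d_i>0$. This is clear if $p_i=0$. If $p_i>0$, then $d_i\le0$ would make the integrand negative and contradict the equality. Second, applying $e^z-1\ge z$ in (\ref{compare}) gives
\[
d_i\,\frac{\Gamma(s+2)}{y_i^{s+2}}-\eps\,\frac{\Gamma(2s+1)}{y_i^{2s+1}}\le0,\qquad\text{that is,}\qquad d_i\le\kappa\eps\,y_i^{1-s}.
\]

{\bf Normalization.} Summing $tq_i=p_i+d_i$ gives $t=1+\sum_id_i\ge1$. Thus $y_i\ge q_i$, and also $y_i\ge d_i$. Inserting these two bounds in $d_i\le\kappa\eps\,y_i^{1-s}$ gives $d_i\le\Delta_i$, and hence $t\le1+\Delta$. Therefore $p_i=tq_i-d_i$ lies between $q_i-\Delta_i$ and $(1+\Delta)q_i$. \hfill$\square$

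\subsection{Proof of Corollary \ref{value}}\label{AppValue}
We have $\|p-q\|_{\rm TV}=\sum_i\max\{q_i-p_i,0\}$. By (\ref{sandwich}) the $i$th term is at most $\Delta_i$, and at most $M-1$ terms are nonzero. This gives the first claim. By (\ref{f}), $f$ increases and $f(x)/x$ decreases. So $f(p_i)\le f((1+\Delta)q_i)\le(1+\Delta)f(q_i)$. Multiplying by $r_i$ and summing gives the second claim. \hfill$\square$

\subsection{Proof of Proposition \ref{limits}}\label{AppLimits}
By (\ref{kkt}), the pmf $(1,0,\dots,0)$ is optimal exactly when $r_j/r_1\le G(1)/G(0)$ for all $j\ge2$.

(a) Let $V$ have density $v^se^{-\eps v^s}/G(0)$ on $(0,\infty)$. Then $\eps V^s$ has the gamma law with shape $1+1/s$ and unit scale, so $\E V\le(\E V^s)^{1/s}\le(2/\eps)^{1/s}$. By Jensen's inequality and the hypothesis,
\[
G(1)/G(0)=\E e^{-V}\ge e^{-(2/\eps)^{1/s}}\ge r_2/r_1 .
\]

(b) Choose $r_j/r_1=G(1)/G(0)$ for all $j\ge2$. Then $p=(1,0,\dots,0)$. With $w=(G(1)/G(0))^{1/(s+1)}$,
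\[
\|p-q\|_{\rm TV}=1-q_1=\frac{(M-1)w}{1+(M-1)w}.
\]
The claim follows since $G(0)=s^{-1}\Gamma(1+1/s)\,\eps^{-(s+1)/s}$, and $G(1)\to\Gamma(s+1)$ as $\eps\to0$. \hfill$\square$

\subsection{Proof of Proposition \ref{fading}}\label{AppFading}
We use the usual mapping of the network to the half-line. Let $U_1<U_2<\cdots$ be a unit-rate PPP on $(0,\infty)$. At active density $\lambda_tx$, the squared distances to the transmitters are distributed as $(U_n/(\pi\lambda_tx))_{n\ge1}$. Let $h$ be the serving gain, with density $k$, and let $g_n$ be the interfering gains. Put
\[
I=\sum_{n\ge2}g_nU_n^{-s},\qquad Y=hU_1^{-s}-TI,\qquad\delta=\frac{T\sigma^2}{(\pi\lambda_t)^s}.
\]
Almost surely $0<I<\infty$, because $s>1$ and the gains are positive with finite mean. The coverage probability is $\Prob[Y>\delta x^{-s}]$. So an optimal $p$ minimizes $\sum_ir_iH(\delta p_i^{-s})$, where $H(z)=\Prob[0<Y\le z]$ for $0\le z\le\infty$.

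{\bf $Y$ has a Lipschitz density $\phi$ with $\phi(0)>0$.} Let $c=\int_0^\infty\E[1-\cos(Tg_2v^{-s})]\dd v\in(0,\infty)$. Given $U_1=u$, the other points form a unit-rate PPP on $(u,\infty)$. The exponential formula for Poisson sums \cite{LP} gives
\[
\big|\E[e^{\mathrm{i}\omega Y}\mid U_1=u]\big|\le\exp\Big(-\int_u^\infty\E[1-\cos(\omega Tg_2v^{-s})]\dd v\Big)\le\min\big\{1,\ e^{2u-c|\omega|^{1/s}}\big\}.
\]
Since $\min\{1,a\}\le a^{1/4}$ and $\E e^{U_1/2}=2$, we get $|\E e^{\mathrm{i}\omega Y}|\le2e^{-c|\omega|^{1/s}/4}$. By Fourier inversion, $Y$ has a bounded density $\phi$ with bounded derivative. Conditioning on $(U_1,I)$ and using Fatou's lemma,
\[
\phi(0)=\lim_{z\downarrow0}\frac{H(z)}{z}\ge\E\big[U_1^s\,k(TU_1^sI)\big]>0 .
\]

{\bf The optimizer.} A minimizer $p$ exists by continuity. Comparison with $q$ gives $H(\delta p_i^{-s})=O(\delta)$ for each $i$. Since $H$ is nondecreasing and $\phi(0)>0$, there is $c'>0$ with $H(z)\ge c'\min\{z,1\}$. Hence $\delta p_i^{-s}=O(\delta)$ as $\delta\to0$, and in particular all $p_i$ are positive for small $\delta$. The Lagrange condition then says that $r_ip_i^{-s-1}\phi(\delta p_i^{-s})$ does not depend on $i$. As $\phi(\delta p_i^{-s})=\phi(0)(1+O(\delta))$, normalizing gives $p_i=q_i(1+O(\delta))$. \hfill$\square$

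\subsection{Proof of Theorem \ref{simul}}\label{AppSimul}
By the Mecke equation \cite{LP}, $\PCOV=\pi\lambda_j\int_0^\infty A(v)\dd v$. Here $A(v)$ is the probability that a candidate added at distance $\sqrt v$ is the nearest candidate and has $\SINR>T$. Given the positions $z$ of the other transmitters, the exponential gains make the probability of $\SINR>T$ equal to
\[
e^{-\mu T\sigma^2v^s}\prod_z(1-b(z)),\qquad b(z)=\frac{1}{1+|z|^\alpha/(Tv^s)} .
\]
Mark every candidate with $|z|^2<v$, and mark each remaining transmitter independently with probability $b(z)$. Then $A(v)$ is $e^{-\mu T\sigma^2v^s}$ times the probability that no point is marked. The number of marked points is Poisson with mean
\[
\lambda_t\int_{\mathbb{R}^2}b(z)\dd z+\lambda_j\int_{|z|^2<v}(1-b(z))\dd z=\pi\lambda_tv(\rho_1+\rho_2)+\pi\lambda_jv(1-\rho_2),
\]
by the substitution $|z|^2=T^{1/s}vu$. This gives the formula. \hfill$\square$

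\end{document}
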